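\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ee}{\varepsilon}
\DeclareMathOperator{\slq}{SLQ}
\DeclareMathOperator{\TT}{TT}

\begin{document}

\title{One Query Instead of $d$ Choices: A $\log^*$ Delay Law for Entanglement Switching with Homogeneous Poisson Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Entanglement Generation Switch (EGS) whose request queues are kept at the nodes must query them to find work. The Service-the-Longest-Queue among $d$ choices policy, $\slq(d)$, spends at least $d$ queries on every request. We ask how small the delay can be for a given number of queries. We consider $n$ homogeneous Poisson flows and $m$ servers with exponential service and back-off times. Queries are instantaneous, a flow speaks only when queried, and each request needs its own query to enter service. We give an explicit function $\Phi$ such that every policy using $1+\delta$ queries per request has average queue size at least $\Phi(\delta)$. A policy that knows the arrival rate, keeps one timer per flow and uses time-stamped requests attains this bound as $n\to\infty$ with $m/n$ fixed, provided the servers have spare time for their back-offs. The function $\Phi(\delta)$ is within $3$ of the iterated logarithm $\log^*(1/\delta)$. It follows that if each sampling queries just one flow, the least average queue size at load $\ee$ is $\log^*\frac{1}{1-\ee}+O(1)$, for $n\ge\max\{m,\frac1{1-\ee}\}$ and a fixed ratio of service rate to back-off rate. Under $\slq(d)$ with $d\geq2$ it is at least $\log_d\ln\frac{1}{1-\ee}-O(1)$. For $\delta<e^{-\sqrt2}/\sqrt2$, our policy deliberately leaves known requests waiting and is strictly better than emptying the queues periodically.
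\end{abstract}

\section{Introduction}\label{sec:intro}
The nodes of a quantum network run their applications on shared entangled states. An Entanglement Generation Switch (EGS) lets many pairs of nodes create such states with a common pool of Bell state analyzers \cite{Gauthier}. Yau, Vasantam and Vardoyan \cite{YVV} proposed that requests wait at the nodes and that the switch solicit them. Under their $\slq(d)$ policy, a free analyzer queries $d$ random queues and serves the longest. If all are empty, it backs off, which limits the classical traffic in the network. They found that going from $d=1$ to $d=2$ greatly reduces the delay.

Both parameters of this policy, the number of choices and the back-off rate, exchange messages for delay. We ask what the best possible exchange is: \emph{if the switch may send $1+\delta$ queries per request, how long must requests wait?} The case of small $\delta$ is of special interest. When an unsuccessful query sends an analyzer into back-off, a heavily loaded switch can afford very few of them.

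The answer rests on one observation. If a queue is known to hold a request, then the next query to it cannot be wasted, and the reply brings fresh information at no cost. A waiting request is therefore useful to the switch. Roughly speaking, a queue last seen empty must be left alone for a time of order $\ln(1/\delta)$, so that the next query seldom fails. A queue last seen with one request need only be left for a time of order $\ln\ln(1/\delta)$, so that it is seldom seen empty. Each further request adds a logarithm. After $\log^*(1/\delta)$ steps no waiting is needed, where $\log^* z$ is the number of natural logarithms that bring $z$ down to at most $1$.

We make this exact for the homogeneous Poisson and exponential model of \cite{YVV}. We assume that queries are instantaneous, that they are the only source of queue information, and that each request needs one to start service. Our contributions are as follows:
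\begin{itemize}
\item We construct a function $\Phi$ by a one-dimensional recursion. For every system size, any policy with $1+\delta$ queries per request has average queue size at least $\Phi(\delta)$ (Theorem~\ref{thm:lower}).

\item We give a timetable policy that comes within $O(n^{-1/2})$ of this bound with $n$ queues, when the other parameters are fixed and the back-offs fit strictly within the spare capacity (Theorem~\ref{thm:upper}). It uses the arrival rate, time stamps and one timer per queue, with the timetables started in their stationary regime.

\item We prove that $|\Phi(\delta)-\log^*(1/\delta)|\le3$, and that periodic exhaustive polling attains $\Phi(\delta)$ if and only if $\delta\ge e^{-\sqrt2}/\sqrt2\approx0.172$ (Theorem~\ref{thm:shape}).

\item We deduce that with one query per sampling, the optimal delay at load $\ee$ is $\log^*\frac1{1-\ee}+O(1)$. This holds for a fixed ratio of service rate to back-off rate, once $n$ is at least $\frac1{1-\ee}$ and at least the number of analyzers (Theorem~\ref{thm:main}). In heavy traffic this is of smaller order than the delay of $\slq(d)$ for every fixed $d\ge 2$ (Theorem~\ref{thm:slq}).
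\end{itemize}

The gain is visible at ordinary loads. At load $0.99$, with equal service and back-off rates, the limiting average queue size is $99$ under $\slq(1)$ and $2.48$ under $\slq(2)$. The optimum is $1.49$, with half the queries of $\slq(2)$.

Section~\ref{sec:background} reviews the switch and earlier work. Section~\ref{sec:analysis} contains the model, the results and their proofs. Section~\ref{sec:numerical} evaluates the formulas, and Section~\ref{sec:conclusion} concludes.

\section{Background and Related Work}\label{sec:background}
\subsection{The EGS and the $\slq(d)$ Policy}
As in \cite{YVV}, we call an analyzer a \emph{server}, a pair of nodes that wants entanglement a \emph{flow}, and a request a \emph{job}. There are $m$ servers and $n$ flows, and $r=m/n$. Jobs arrive at the flows as independent Poisson processes of rate $\lambda$. Service and back-off times are independent exponentials with rates $\mu$ and $\gamma$. Nodes have enough communication qubits to use all servers at once. The load is $\ee=\lambda/(r\mu)<1$.

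Under $\slq(d)$, a server that ends a service or a back-off samples $d$ flows uniformly with replacement. It takes a job from the longest of their queues, or backs off if there is none. In the mean-field equilibrium \cite[Theorem~2]{YVV}, the fraction $\pi_i$ of flows with at least $i$ waiting jobs satisfies $\pi_0=1$ and
\begin{equation}\label{eq:pi}
\pi_{i+1}=1-(1-\rho\pi_i)^{1/d},\quad \rho=\frac{\lambda}{r(\gamma(1-\ee)+\mu\ee)}.
\end{equation}

\subsection{Related Work}
Alanyali and Dashouk \cite{AD} obtained \eqref{eq:pi} for one server with $\gamma=\mu$, and Dieker and Suk \cite{DS} let $d$ grow with $n$. These papers and \cite{YVV} analyze a given sampling rule. They do not optimize over the ways in which queries could be spent.

Trade-offs between messages, memory and delay have been studied for the opposite arrangement, in which a dispatcher sends jobs to queues at the servers \cite{GTZ,AnD,BBL}. In that setting Chadaga and Modiano \cite{CM} obtain probing rules that wait longer after observing a larger backlog. Our timers also depend on the last observation, but they decrease with it. Moreover, in our model the waiting jobs themselves determine which observations are free.

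The closest optimality results concern polling systems. Liu, Nain and Towsley \cite{LNT} showed that with switch-over times it is optimal to empty a queue before leaving it. Mohan \emph{et al.} \cite{Mohan} consider a slotted channel on which polling an empty queue wastes a slot and queue sizes are not exchanged. They obtain cyclic exhaustive service as the optimal rule for symmetric traffic. Waiting at an \emph{empty} queue is also known to help in some polling systems \cite{ABS}. In our model replies carry queue sizes, only unproductive queries are an extra cost, and it pays to leave a \emph{nonempty} queue unserved. We know of no earlier exact trade-off or iterated-logarithm law for this problem.

Three of our tools are borrowed. Pricing a shared constraint so that the flows decouple goes back to Whittle \cite{Whittle}. Letting the real system follow independent virtual copies of a one-flow solution is in the spirit of Hong \emph{et al.} \cite{Hong}. Our congestion estimate adapts Kingman's second-moment argument \cite{Kingman}.

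\section{Model and Analysis}\label{sec:analysis}
We first define the admissible policies and the function $\Phi$. We then prove the lower and upper bounds, and finally study heavy traffic.

\subsection{Model and Assumptions}
We choose the unit of time so that $\lambda=1$, and write
\[
\kappa=\frac\mu\gamma,\qquad \kappa_+=\max\{1,\kappa\},\qquad \delta_0=\frac{1-\ee}{\kappa\ee}.
\]
Throughout, $N_t$ denotes a Poisson variable with mean $t$.

A \emph{query} is an instantaneous exchange between the EGS and one flow, initiated by the EGS. The reply may reveal the whole past of that flow. Every job enters service during a query of its own, in which the nodes are given a server. Such a query is \emph{productive}, and all other queries are \emph{wasted}. The EGS learns of arrivals in no other way.

A \emph{policy} may use randomization and unlimited memory, and may leave servers idle. We regard the initial state as part of the policy. It may be random, with finite mean queue sizes, and is independent of future arrivals and durations.

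Formally, fix a flow $f$. Let $\mathcal F_t$ be generated by the initial state, the arrivals of $f$ up to time $t$, and the entire realization of all other random inputs. Let $\tau_0=0$, and let $\tau_1\le\tau_2\le\cdots$ be the times of the queries to $f$, with $\tau_i\to\infty$. We require that the system be adapted to $(\mathcal F_t)$ and that
\begin{equation}\label{eq:info}
\tau_{i+1}\text{ is }\mathcal F_{\tau_i}\text{-measurable for every }i\geq0.
\end{equation}
This says that the time of the next query to $f$ cannot depend on arrivals that $f$ has had no chance to report.

Let $Q_f(t)$ be the number of jobs waiting at $f$, and $U_f(T)$ the number of wasted queries to $f$ up to time $T$. The \emph{delay} and the \emph{overhead} of a policy are, respectively,
\begin{gather*}
q=\limsup_{T\to\infty}\frac1{nT}\sum_f\E\int_0^TQ_f(t)\,dt,\\
\liminf_{T\to\infty}\frac1{nT}\sum_f\E U_f(T).
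\end{gather*}
In steady state, overhead $\delta$ means $1+\delta$ queries per job, and $q$ is the mean waiting time by Little's law.

In a \emph{single-query policy}, every query is made by a free server. That server then serves a job if the query is productive, and backs off if it is wasted. An example is $\slq(1)$.

\subsection{The Trade-off Function}
Set $D(x)=0$ for $x\le0$. For $x>0$ define recursively
\begin{align}
g_x(t)&=xt-\frac{t^2}2+\sum_{j\ge1}\Prob(N_t>j)D(x-j),\nonumber\\
D(x)&=\max_{t\ge0}\,e^tg_x(t).\label{eq:D}
\end{align}
The sum is finite, and \eqref{eq:D} also holds for $x\le0$. The trade-off function is
\begin{equation}\label{eq:Phi}
\Phi(\delta)=\sup_{x\ge0}\,\bigl(x-\delta D(x)\bigr).
\end{equation}

\begin{lem}\label{lem:D}
The function $D$ is nonnegative, nondecreasing, convex and continuously differentiable. The maximum in \eqref{eq:D} is attained at a unique point $\theta=\theta(x)$, which is $0$ for $x\le0$ and strictly increasing for $x\ge0$. Moreover,
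\begin{equation}\label{eq:Dprime}
D'(x)=e^{\theta}\Bigl(\theta+\sum_{j\ge1}\Prob(N_\theta>j)D'(x-j)\Bigr).
\end{equation}
For $x>0$ we have $0<D(x)\le(\theta-x)e^\theta$. Finally, $D'$ is an increasing bijection of $(0,\infty)$ onto itself.
\end{lem}

\begin{proof}
Suppose that $D$ has the first four properties on $(-\infty,k)$, as it does for $k=0$. Then $e^tg_x(t)$ is nondecreasing, convex and continuously differentiable in $x<k+1$, and it vanishes at $t=0$. Hence $D$ is nonnegative, nondecreasing and convex on $(-\infty,k+1)$.

The $t$-derivative of $e^tg_x(t)$ is $e^t\psi_x(t)$, where $\psi_x=g_x+g_x'$ is given by
\begin{equation}\label{eq:psi}
\psi_x(t)=x+(x-1)t-\frac{t^2}2+\sum_{j\ge1}\Prob(N_t\ge j)D(x-j).
\end{equation}
The sum has derivative $\E D(x-1-N_t)$, which is nonincreasing in $t$. So $\psi_x$ is strictly concave and tends to $-\infty$. For $x>0$ we have $\psi_x(0)>0$, so $\psi_x$ has exactly one positive zero, which is the unique maximizer. This zero increases strictly with $x$, because $\psi_x(t)$ does. For $x\le0$ the unique maximizer is $0$.

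The maximizer is unique and locally bounded, hence continuous. Differentiating \eqref{eq:D} in $x$ at the maximizer (the envelope theorem) shows that $D$ is continuously differentiable on $(-\infty,k+1)$ and gives \eqref{eq:Dprime}. This completes the induction.

For $x>0$ we have $0<g_x(\theta)=-g_x'(\theta)\le\theta-x$. This proves the bound on $D$ and shows that $\theta>x$. By \eqref{eq:Dprime}, $D'$ vanishes at $0$ and increases strictly to infinity.
\end{proof}

For $\delta>0$, let $x_\delta>0$ solve $D'(x_\delta)=1/\delta$. Then $\Phi(\delta)=x_\delta-\delta D(x_\delta)$. By \eqref{eq:Phi}, $\Phi$ is nonincreasing and convex, and therefore continuous on $(0,\infty)$.

\subsection{A Lower Bound for All Policies}
\begin{thm}\label{thm:lower}
For all $n$ and $m$, every policy with overhead at most $\delta$ has $q\ge\Phi(\delta)$. Every single-query policy has $q\ge\Phi(\delta_0)$.
\end{thm}

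\begin{proof}
Fix $x>0$ and let $h(k)=\sum_{j>k}D(x-j)$ for integers $k\ge-1$. This function is bounded and nonnegative, and $h(k-1)-h(k)=D(x-k)$. Separating the case $N_t=0$, we get for $k\ge0$
\begin{multline}\label{eq:h}
\E h(k+N_t-1)-h(k)\\
=e^{-t}D(x-k)-\sum_{j\ge1}\Prob(N_t>j)D(x-k-j).
\end{multline}
By \eqref{eq:D} at the point $x-k$, it follows that
\begin{equation}\label{eq:bellman}
(k-x)t+\frac{t^2}2+\E h(k+N_t-1)-h(k)\ge0
\end{equation}
for all $t\geq0$, with equality at $t=\theta(x-k)$.

Fix a flow $f$ and a time $T$ with $\E U_f(T)<\infty$. Let $\nu$ be the first index with $\tau_\nu\ge T$. It has finite mean, since each productive query uses up a job. Replace $\tau_\nu$ by $T$ and treat it as a wasted query. Let $R_i$ be the queue size just after query $i$, with $R_0$ the initial size. Let $\omega_i$ be the indicator that query $i$ is wasted.

If query $i+1$ finds $k$ jobs, then
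\begin{equation}\label{eq:waste}
h(k-1)\le h(R_{i+1})+D(x)\,\omega_{i+1}.
\end{equation}
Indeed, a productive query has $R_{i+1}=k-1$. A wasted one has $R_{i+1}=k$, and $D(x-k)\le D(x)$.

Condition on $\mathcal F_{\tau_i}$, on the event $\{i<\nu\}$. By \eqref{eq:info}, the length $t=\tau_{i+1}-\tau_i$ is then fixed, while the arrivals after $\tau_i$ form a fresh Poisson process. The expected area under $Q_f$ on this interval is $R_it+t^2/2$, and the next query finds $R_i+N_t$ jobs. By \eqref{eq:bellman} and \eqref{eq:waste}, the quantity
\begin{equation}\label{eq:step}
\int_{\tau_i}^{\tau_{i+1}}\!(Q_f-x)\,dt+D(x)\omega_{i+1}+h(R_{i+1})-h(R_i)
\end{equation}
has nonnegative conditional expectation. Summing over $i<\nu$ gives
\[
\E\int_0^TQ_f\,dt+D(x)\bigl(\E U_f(T)+1\bigr)+h(0)\ge xT.
\]
Average over $f$, divide by $T$, and let $T\to\infty$ along a sequence that realizes the overhead. We obtain $q+\delta D(x)\ge x$, which proves the first claim.

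Now take a single-query policy with $q<\infty$. Let $S(T)$ and $U(T)$ be its total numbers of productive and wasted queries. The expected total queue size stays bounded along some sequence $T\to\infty$, and along it $\E S(T)\ge nT-O(1)$. At most $m$ services or back-offs are unfinished at time $T$, so accounting for server time gives
\[
\frac{\E S(T)-m}{\mu}+\frac{\E U(T)-m}{\gamma}\le mT.
\]
The overhead is therefore at most $\gamma(r-1/\mu)=\delta_0$.
\end{proof}

\subsection{The Timetable Policy}
Fix $\delta>0$, and put $x=x_\delta$ and $\theta_k=\theta(x-k)$. Thus $\theta_0\ge\theta_1\ge\cdots$, and $\theta_k=0$ exactly when $k\ge x$.

Each flow has a \emph{nominal queue} $\tilde Q_f$, which receives the arrivals of that flow and is visited at a sequence of \emph{due times}. A due time is of type~1 if the nominal queue is nonempty, and one job is then removed from it. Otherwise it is of type~2. If $k$ jobs remain, the next due time comes $\theta_k$ later.

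The \emph{timetable policy} $\TT(\delta)$ makes one query for each due time. Queries are made in order of due times, each as soon as it is due and a server is free. Even when a query is late, the flow uses its time stamps to report the nominal queue size at the due time. A type~1 query starts a job. A type~2 query is wasted, even if a job has arrived in the meantime, and the server backs off. A free server with nothing due waits.

Each reply tells the EGS the next due time of that flow. It therefore always knows the earliest outstanding due time of every flow, and it needs to store nothing else about the flow. Hence $\TT(\delta)$ is a single-query policy. The nominal queues are independent, because congestion at the servers does not affect them. The real queue $Q_f$ equals $\tilde Q_f$ plus the number of type~1 queries to $f$ that are due but not yet made.

Let $\ell=\ln(e+1/\delta)$. Below, $C$ denotes an absolute constant that may change from line to line.

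\begin{lem}\label{lem:nominal}
The pair formed by a nominal queue $\tilde Q$ and the time $s$ until its next due time has a stationary law. Under this law, $\E\tilde Q=\Phi(\delta)$ and $\|\tilde Q\|_4\le C\ell$. Let $F(t)$ count the type~2 due times in $(0,t]$. There is a function $c(t)$ of $(\tilde Q(t),s(t))$, with $|c|\le C\ell$, such that $F(t)+c(t)-\delta t$ is a martingale. This martingale jumps only at arrivals, by amounts in $[-1,0]$.
\end{lem}

\begin{proof}
By \eqref{eq:Dprime}, $\theta_0e^{\theta_0}\le1/\delta$. Hence $x<\theta_0\le\ell$ and $\delta\theta_0\le1$. Consecutive due times are at most $\theta_0$ apart, and fewer than $x$ jobs remain whenever a positive wait begins. So every interval of length $(x+2)\theta_0$ without arrivals contains a type~2 due time. These times are regeneration points, and the cycles have finite mean, so a stationary law exists. Also, $\tilde Q$ is at most $x$ plus the number of arrivals in the last $\theta_0$ time units. This gives the moment bound.

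Let $h_1(k)=\sum_{j>k}D'(x-j)$. Identity \eqref{eq:h} holds with $h_1,D'$ in place of $h,D$. Together with \eqref{eq:Dprime} it yields
\begin{equation}\label{eq:h1}
\E h_1(k+N_{\theta_k}-1)-\theta_k=h_1(k),\qquad k\ge0.
\end{equation}
In state $(k,s)$, define
\[
c=\delta\bigl(\E h_1(k+N_s-1)-s\bigr).
\]
Since $\delta D'(x)=1$, we have $-1\le c\le x+1$. An arrival changes $c$ by $-\delta\,\E D'(x-k-N_s)$, which lies in $[-1,0]$.

Until the next due time $\tau$, the process $c(t)-\delta t$ is the conditional expectation of $\delta h_1(\tilde Q(\tau-)-1)-\delta\tau$, so it is a martingale. At a due time that finds $k$ jobs, \eqref{eq:h1} shows that $c$ moves from $\delta h_1(k-1)$ to $\delta h_1((k-1)^+)$. This change is $-1$ if $k=0$ and zero otherwise, so it cancels the jump of $F$. The martingale claim follows, and by stationarity $\E F(T)=\delta T$.

Finally, apply \eqref{eq:step} to the nominal queue. Both \eqref{eq:bellman} and \eqref{eq:waste} are equalities, except on the first and last intervals of $[0,T]$, which have length at most $\theta_0$. Thus $T(\E\tilde Q-x)+D(x)\delta T$ stays bounded as $T\to\infty$, and $\E\tilde Q=\Phi(\delta)$.
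\end{proof}

We start $\TT(\delta)$ with all servers free, no query overdue, and the flows in independent stationary states whose first due times are known to the EGS.

\begin{thm}\label{thm:upper}
Let $0<\delta<\delta_0$, so that $\eta=1-\ee(1+\kappa\delta)>0$. For all $n$ and $m$, the policy $\TT(\delta)$ has overhead at most $\delta$ and
\begin{equation}\label{eq:upper}
q\le\Phi(\delta)+\frac{\kappa_+^2}{n\eta}+\frac{C\kappa_+\ell}{n^{1/2}\eta^{1/4}}+|1-\kappa|\,r\,p,
\end{equation}
where $p\le1$ is the upper limit of the time-averaged probability that a due query is waiting. If $n\to\infty$ with $r,\mu,\gamma,\delta$ fixed, then $p=O(1/n)$ and $q=\Phi(\delta)+O(n^{-1/2})$.
\end{thm}

\begin{proof}
The overhead bound follows from $\E F(T)=\delta T$.

\emph{Step 1: dynamics.} Let $B_1$ and $B_2$ be the numbers of servers in service and in back-off, and let $I=m-B_1-B_2$. Let $Z_i$ be $B_i$ plus the number of type~$i$ queries that are due and waiting. Let $L$ be the total number of waiting queries, so that $IL=0$. Put
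\[
H_1=\sum_f(\tilde Q_f-\E\tilde Q_f),\qquad H_2=\sum_f(c_f-\E c_f).
\]
These are stationary sums of independent centered terms, so $\|H_i\|_4\le C\ell\sqrt n$.

Write $(\mu_1,\mu_2)=(\mu,\gamma)$ and $(a_1,a_2)=(1/\mu,\delta/\gamma)$. The number of type~1 due times of a flow equals its arrivals minus the increase of its nominal queue. With Lemma~\ref{lem:nominal} this gives
\begin{equation}\label{eq:dyn}
d(Z_i+H_i)=\mu_i(na_i-B_i)\,dt+dM_i,\qquad i=1,2,
\end{equation}
for martingales $M_i$ of finite variation. The martingale $M_1$ jumps by $1$ at arrivals and by $-1$ at service completions. The martingale $M_2$ jumps by an amount in $[-1,0]$ at arrivals and by $-1$ at the ends of back-offs. In $[0,T]$, the expected numbers of arrivals, completions and ends of back-offs are at most $nT$, $nT$ and $n\delta T$.

All these processes are square integrable on bounded intervals. If $Y$ is an affine combination of the processes in \eqref{eq:dyn}, with drift $\beta$, and $\chi'$ is $K$-Lipschitz, then Taylor's formula at each jump gives
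\begin{multline}\label{eq:taylor}
\E\chi(Y(T))\le\E\chi(Y(0))+\E\int_0^T\chi'(Y)\beta\,dt\\
+\frac K2\,\E\sum_{t\le T}(\Delta Y(t))^2.
\end{multline}

\emph{Step 2: the waiting queries.} Let $H=H_1+\kappa H_2$ and
\[
Y=Z_1+\kappa Z_2-\kappa_+m+H.
\]
Since $n(1+\kappa\delta)=m\mu(1-\eta)$, the drift of $Y$ is $\mu(I-m\eta)$. The expected sum of its squared jumps is at most $nT(\kappa_+^2+1+\kappa^2\delta)\le2\kappa_+^2m\mu T$. When $I>0$ we have $Z_i=B_i$, and so $Y\le H$. Applying \eqref{eq:taylor} with $\chi(y)=(y^+)^2$ gives
\begin{multline}\label{eq:king}
\E(Y^+(T))^2+2m\mu\eta\int_0^T\E Y^+dt\\
\le\E(Y^+(0))^2+2\kappa_+^2m\mu T+2\mu\int_0^T\E[I|H|]\,dt.
\end{multline}
In particular $\E(Y^+(T))^2=O(T)$. As $Y\ge H-\kappa_+m$, we get $\E Y(T)=o(T)$. The drift formula then shows that the time average of $\E I$ tends to $m\eta$.

Write $\langle\cdot\rangle$ for the upper limit of time-averaged expectations. H\"older's inequality and $I\le m$ give
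\[
\langle I|H|\rangle\le\|H\|_4\langle I^{4/3}\rangle^{3/4}\le\|H\|_4\,m\,\eta^{3/4}.
\]
Hence \eqref{eq:king} yields $\langle Y^+\rangle\le\kappa_+^2/\eta+\|H\|_4\eta^{-1/4}$.

When $L>0$ we have $B_1+\kappa B_2\ge m\min\{1,\kappa\}$. Therefore, at all times,
\[
Z_1-B_1\le Y^++|H|+|1-\kappa|\,m\,\mathbf 1\{L>0\}.
\]
Since $\sum_fQ_f=\sum_f\tilde Q_f+Z_1-B_1$, this proves \eqref{eq:upper}.

\emph{Step 3: the probability of waiting.} Fix $r,\mu,\gamma,\delta$, and let $\zeta=r\eta/7$, so that $a_1+a_2=r-7\zeta$. Let $\chi$ vanish on $(-\infty,0]$ and have derivative $\min\{y/\zeta,1\}$ at $y>0$. Define
\[
y_i=\frac{Z_i+H_i}n-a_i-\zeta,\qquad V=\sum_{i=1}^2\frac{\chi(y_i)}{\mu_i}\ge0,
\]
and $w_i=\chi'(y_i)\in[0,1]$. By \eqref{eq:dyn} and \eqref{eq:taylor},
\[
0\le\E V(0)+\int_0^T\E G\,dt+O(T/n),
\]
where $G=\sum_iw_i(a_i-B_i/n)$. We always have $G\le r$.

Consider the event that $|H_1|$ and $|H_2|$ are at most $\zeta n$. By Chebyshev's inequality it fails with probability $O(1/n)$. On this event, $w_i>0$ implies $Z_i/n>a_i$, and $w_i<1$ implies $B_i/n\le Z_i/n<a_i+3\zeta$. If $L=0$, then $B_i=Z_i$, and so $G\le0$. If $L>0$, then $B_1+B_2=m$, and so
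\[
G=-7\zeta+\sum_{i=1}^2(1-w_i)\Bigl(\frac{B_i}n-a_i\Bigr)\le-\zeta.
\]
Thus $\E G\le-\zeta\Prob(L>0)+O(1/n)$, uniformly in time, and $p=O(1/n)$. The last claim now follows from \eqref{eq:upper} and Theorem~\ref{thm:lower}.
\end{proof}

\subsection{The Iterated Logarithm}
A natural benchmark is \emph{periodic exhaustive polling}, the timetable with $\theta_0=t$ and $\theta_k=0$ for $k\ge1$. It has overhead $e^{-t}/t$ and nominal delay $t/2$. At overhead $\delta$ this delay equals $W(1/\delta)/2$, where $W$ is the inverse of $t\mapsto te^t$.

Let $b_0=1$ and $b_{k+1}=e^{b_k}$, so that $\log^*z=\min\{k\ge0:z\le b_k\}$.

\begin{thm}\label{thm:shape}
Let $\delta_c=e^{-\sqrt2}/\sqrt2$. Then $\Phi(\delta)=W(1/\delta)/2$ for $\delta\ge\delta_c$, and $\Phi(\delta)<W(1/\delta)/2$ for $0<\delta<\delta_c$. For all $\delta>0$,
\begin{equation}\label{eq:logstar}
\log^*(1/\delta)-3\le\Phi(\delta)\le\log^*(1/\delta)+1.
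\end{equation}
\end{thm}

\begin{proof}
By \eqref{eq:psi}, $\theta(1)=\sqrt2$, so $D'(1)=1/\delta_c$. Let $x=x_\delta$ and $t=W(1/\delta)$, and note that
\[
x-\delta e^t(xt-t^2/2)=t/2.
\]
If $\delta\ge\delta_c$, then $x\le1$, and \eqref{eq:Dprime} gives $\theta(x)=t$. Hence $D(x)=e^t(xt-t^2/2)$ and $\Phi(\delta)=t/2$. If $\delta<\delta_c$, then $x>1$ and $D(x-1)>0$. Hence $D(x)>e^t(xt-t^2/2)$ and $\Phi(\delta)<t/2$.

For \eqref{eq:logstar} we show that, for integers $k\geq0$,
\begin{equation}\label{eq:tower}
D(k)\le b_{k+1}\qquad\text{and}\qquad D'(k+1)\ge b_k.
\end{equation}

Let $s_k=D(1)+\dots+D(k)$. We have $s_1=(\sqrt2-1)e^{\sqrt2}<b_2$. Suppose that $k\ge2$ and $s_{k-1}\le b$, where $b=b_k$. Note that $b\ge15$, $k^2+1\le b$ and $k-3\le b/100$. For $\theta=\theta(k)$, the equation $\psi_k(\theta)=0$ gives $\theta^2/2\le k+(k-1)\theta+b$. Therefore
\[
\theta\le k-1+\sqrt{k^2+1+2b}\le k-1+\sqrt{3b}.
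\]
Using Lemma~\ref{lem:D} and $y\le e^{y-1}$, we obtain
\[
D(k)\le e^{2\theta-k-1}\le e^{k-3+2\sqrt{3b}}\le e^{0.91b}.
\]
So $s_k\le b+e^{0.91b}\le b_{k+1}$, which proves the first half of \eqref{eq:tower}.

For the second half, let $u_k=\frac12\sqrt{D(k)}$. Taking $t=3$ in \eqref{eq:D} gives $D(2)\ge\frac32e^3>4e^2$, so $u_2\ge b_1$. If $u_k\ge e$, take $t=2u_k$. Then $\Prob(N_t>1)\ge\frac12$, and
\[
g_{k+1}(t)\ge(k+1)t-\frac{t^2}2+\frac{D(k)}2=(k+1)t\ge4.
\]
Thus $u_{k+1}\ge e^{u_k}$, and by induction $u_{k+1}\ge b_k$ for $k\ge1$. Convexity gives $D'(k+1)\ge D(k+1)/(k+1)\ge4b_k^2/(k+1)\ge b_k$. The case $k=0$ is $D'(1)>1$.

Now let $k=\log^*(1/\delta)$. Then $D'(x_\delta)\le b_k\le D'(k+1)$, so $\Phi(\delta)\le x_\delta\le k+1$. If $k\ge3$, then $D(k-2)\le b_{k-1}<1/\delta$, and the choice $x=k-2$ in \eqref{eq:Phi} gives $\Phi(\delta)\ge k-3$. For $k<3$ this bound is trivial.
\end{proof}

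We can now answer the question posed in the introduction. Let $q^*$ be the infimum of the delay over all single-query policies.

\begin{thm}\label{thm:main}
(a) Let $n\to\infty$ with $r,\mu,\gamma$ fixed and $\ee<1$. For each $\delta\in(0,\delta_0]$, the infimum of the delay over all policies with overhead at most $\delta$ tends to $\Phi(\delta)$. Moreover, $q^*\to\Phi(\delta_0)$.

(b) For each $\kappa>0$ there is a constant $C_\kappa$ such that, for all $m\le n$ and all $\ee<1$,
\[
-C_\kappa\le q^*-\log^*\frac1{1-\ee}\le C_\kappa+\frac{C_\kappa}{n(1-\ee)}.
\]
\end{thm}

\begin{proof}
The lower bounds in (a) are given by Theorem~\ref{thm:lower}. For the upper bounds, apply Theorem~\ref{thm:upper} with $\delta'<\delta$, let $\delta'\uparrow\delta$, and use the continuity of $\Phi$.

For (b), note that $\frac1{1-\ee}=1+\frac1{\kappa\delta_0}$. A fixed increasing affine map of $[0,\infty)$ into itself changes $\log^*$ by a bounded amount. By \eqref{eq:logstar}, both $\Phi(\delta_0)$ and $\Phi(\delta_0/2)$ therefore differ from $\log^*\frac1{1-\ee}$ by at most a constant depending on $\kappa$. Theorem~\ref{thm:lower} gives the lower bound.

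For the upper bound, use \eqref{eq:upper} with $\delta=\delta_0/2$. Then $\eta=(1-\ee)/2$ and $\ell\le\ln(e+\kappa/\eta)$, so $\ell\eta^{1/4}$ is bounded in terms of $\kappa$. The third term of \eqref{eq:upper} is thus at most a constant times $(n\eta)^{-1/2}\le1+1/(n\eta)$. The last term is at most $|1-\kappa|$.
\end{proof}

\begin{remark}
The back-off rate is a design parameter, and $\delta_0$ is proportional to it. Part (a) therefore covers every $\delta>0$ for a suitable $\gamma$. In part (b), a term of order $1/(n(1-\ee))$ is unavoidable as $\ee\to1$. The total number of jobs dominates an $M/M/1$ queue of load $\ee$, so every policy has $q\ge\ee/(n(1-\ee))-r$.
\end{remark}

\subsection{Comparison with $\slq(d)$}
The next bound holds for the finite system and does not rely on the mean-field approximation.

\begin{thm}\label{thm:slq}
For all $n$ and $m$, a stationary $\slq(d)$ system has overhead $d(1+\delta_0)-1$. If $d\ge2$ and $\delta_0\le1/e$, its delay satisfies
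\[
q\ge\log_d\ln(1/\delta_0)-1-2\kappa_+.
\]
\end{thm}

\begin{proof}
Let $\overline X_i$ be the fraction of flows with fewer than $i$ waiting jobs, and let $z_i=\E\overline X_i$, so that $z_0=0$. With $B$ busy servers, samplings occur at rate $v=\mu B+\gamma(m-B)$. Balancing the transitions between queue sizes $i-1$ and $i$ gives
\begin{equation}\label{eq:balance}
n(z_i-z_{i-1})=\E\bigl[v(\overline X_{i+1}^d-\overline X_i^d)\bigr],\qquad i\ge1.
\end{equation}
Summing over all $i$ shows that jobs enter service at rate $\E[v(1-\overline X_1^d)]=n$. Hence $\mu\E B=n$ and $\E v=n(1+\delta_0)$, which gives the overhead. It also gives $\E[v\overline X_1^d]=n\delta_0$.

The partial sums of \eqref{eq:balance} now read $\E[v\overline X_{i+1}^d]=n(\delta_0+z_i)$. Since $v\ge m\mu/\kappa_+\ge n/\kappa_+$, Jensen's inequality yields $z_{i+1}^d\le\kappa_+(\delta_0+z_i)$. As $\kappa_+(1+2\kappa_+)\le(2\kappa_+)^d$, induction gives $z_i\le2\kappa_+\delta_0^{d^{-i}}$. With $k=\lfloor\log_d\ln(1/\delta_0)\rfloor$, we conclude that
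\[
q\ge\sum_{i=1}^k(1-z_i)\ge k-2\kappa_+\sum_{j\ge0}e^{-d^j}\ge k-2\kappa_+.\qedhere
\]
\end{proof}

\begin{remark}
At equal overhead, extra choices increase the equilibrium delay given by \eqref{eq:pi}. As noted in \cite{AD}, this recursion implies $\pi_i\ge(\rho/d)^i$, and the inequality is strict for $d\ge2$ and $i\geq1$. Here $\rho=1/(1+\delta_0)$, so $\rho/d=1/(1+\delta)$, where $\delta$ is the overhead. Thus $\sum_{i\ge1}\pi_i\ge1/\delta$, with equality only for $d=1$. Within this family, a given number of queries is best spent on one choice and a shorter back-off.
\end{remark}

\section{Numerical Results}\label{sec:numerical}
The values in this section are evaluations of \eqref{eq:pi} and \eqref{eq:D}--\eqref{eq:Dprime}, so they refer to the limit $n\to\infty$. They are not simulation results, and the proofs do not use them.

Table~\ref{tab:curve} lists the points of the optimal curve at which $x_\delta$ is $1$, $2$ or $3$. For $x_\delta=3$, the switch waits $15.58$, $3.89$ or $1.41$ mean interarrival times after leaving $0$, $1$ or $2$ jobs at a flow, and it serves any further jobs at once. The average queue is below three, and fewer than one query in $10^9$ is wasted. The next step of the recursion gives $\theta(4)\approx1.2\times10^4$, so $\Phi(\delta)<4$ for all $\delta\ge10^{-5000}$.

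\begin{table}[t]
\centering
\caption{Points on the optimal query--delay curve}
\label{tab:curve}
\begin{tabular}{ccccc}
\hline
$x_\delta$ & $\theta(x_\delta)$ & $1/\delta$ & $\Phi(\delta)$ & Periodic exhaustive\\
\hline
1 & 1.41 & 5.82 & 0.71 & 0.71\\
2 & 3.89 & 445 & 1.81 & 2.29\\
3 & 15.58 & $2.7\times10^9$ & 2.97 & 9.39\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:load} compares policies for $\gamma=\mu$, the default setting of the experiments in \cite{YVV}. At these loads, the best single-query delay is $37$--$41\%$ below that of $\slq(2)$. It exceeds that of $\slq(3)$ by at most about $10\%$, with a third of the queries. Periodic exhaustive polling is almost optimal at load $0.9$, and the benefit of leaving jobs behind appears at higher loads.

\begin{table}[t]
\centering
\caption{Limiting average queue size for $\gamma=\mu$}
\label{tab:load}
\begin{tabular}{lcccc}
\hline
 & Queries & \multicolumn{3}{c}{Load $\ee$}\\
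Policy & per job & 0.9 & 0.99 & 0.999\\
\hline
$\slq(1)$ & $1/\ee$ & 9 & 99 & 999\\
$\slq(2)$ & $2/\ee$ & 1.42 & 2.48 & 3.11\\
$\slq(3)$ & $3/\ee$ & 0.82 & 1.41 & 1.78\\
Periodic exhaustive & $1/\ee$ & 0.84 & 1.69 & 2.62\\
Optimum $\Phi(\delta_0)$ & $1/\ee$ & 0.84 & 1.49 & 1.95\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We determined the trade-off between queries and mean delay for a large EGS with homogeneous Poisson flows whose queues are kept at the nodes. The optimal curve is given by a scalar recursion, is attained with one timer per flow, and grows like an iterated logarithm as the overhead vanishes. In sufficiently heavy traffic and with enough flows, one well-timed query per sampling gives a smaller delay than any fixed number of random choices.

Our policy uses the arrival rate and the flows' time stamps, and we have only optimized the mean delay. It remains to find the trade-off when the rates must be learned, when replies only say whether a queue is empty, or when queries take time. The tail of the waiting time also deserves study, since the policy leaves a flow last seen empty unattended for much longer than the mean delay when $\delta$ is small.

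\end{document}
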